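# Minimax Optimal Training Data Soft Selection via Ratio-Dependent Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a classifier can be trained by weighting drifting data, given a model of the joint density ratio between recent and old samples. The guarantee of Matsuno (2025) for the method TSJD decays as $N^{-1/4}$ in the number $N$ of recent samples, and we show that TSJD can really be this slow. We propose RDM, which uses old samples where the estimated ratio is large and recent samples where it is small. Its generalization bound removes the square roots from both the approximation error and the complexity of the ratio class. Under the complexity assumptions of the earlier work, we obtain the minimax rate up to universal constants. This rate contains the geometric mean of the complexities of the ratio class and the classifier class. For an $\alpha$-smooth ratio and $\beta$-smooth class probabilities in dimension $d$, with $d/2<\beta\le\alpha$ and $T$ samples in total, the minimax excess cross-entropy is $N^{-(\alpha+\beta)/(\alpha+\beta+d)}+T^{-2\beta/(2\beta+d)}$, and RDM attains it.

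**Keywords:** Training data selection; data drift; joint density ratio; minimax rate

## 1. Introduction

When a data distribution drifts, only the latest $N$ of the $T$ available samples represent the test distribution. The old samples are numerous but biased. Soft selection gives every sample a weight and passes the weighted data to a training procedure that the selector does not control.

Matsuno (2025) proposed TSJD for this problem. TSJD fits the joint density ratio by least squares over a class $\mathcal G$, and averages the recent loss and the importance-weighted old loss in equal parts. Suppose that $\mathcal G$ and the classifier class $\mathcal H$ have Rademacher complexity $\mathcal O(k^{-1/2})$ at sample size $k$. The main result of that paper (its Theorem 7 and Corollary 8) then bounds the excess zero-one risk by

$$\mathcal O\Big(T_{KL}(h^*)+\sqrt{J(g^*)}+Z(\widehat h)\tau_X+\tau_{Y|X}^2\Big)+\mathcal O_p\Big(N^{-1/4}+(T-N)^{-1/4}\Big).\tag{1}$$

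Here $T_{KL}(h^*)$ and $J(g^*)$ are the approximation errors of the two classes, and $\tau_X,\tau_{Y|X}$ measure future drift. Training on the recent samples alone already gives $N^{-1/2}$. Thus Eq. (1) leaves open whether the old samples help, and by how much.

We answer both questions with RDM (Ratio-Dependent Mixing). An error in the estimated ratio does the most harm where the ratio is small. The recent distribution has little mass there, so the recent samples alone can handle that region at little cost. RDM therefore lets the mixing proportion depend on the estimated ratio.

We make the following contributions.

- We prove a generalization bound for RDM that improves the main theorem of Matsuno (2025). It needs neither identically distributed samples nor normalized ratio models (Theorem 2).
- We determine the minimax rate jointly in both sample sizes, both complexities, the range of the ratio models, and their approximation error (Corollary 3 and Theorem 5).
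- We determine the minimax rate for Hölder classes, which is governed by the average of the two smoothness indices (Theorem 6).
- We show that no analysis of TSJD can improve its exponent $1/4$ (Proposition 7).

All proofs are in the supplementary material after the references.

## 2. Preliminary

We first recall the setting and then review earlier results.

### 2.1. Problem Formulation

Let $\mathcal Z=\mathcal X\times[K]$ with $\mathcal X\subseteq\mathbb R^d$ and $K\ge2$. We observe independent samples $z_t=(\mathbf x_t,y_t)\sim p_t$ for $t\in[T]$. The first $m:=T-N\ge1$ samples are *old*, and the last $N$ are *recent*. The test distribution $p_{\rm te}$ is the average of $p_{T+1},\dots,p_{T+M}$.

A model $h$ outputs class probabilities and predicts a class of largest probability. Its cross-entropy loss is $\ell_h(z):=-\log h(y|\mathbf x)$. We write $R_{01}(h)$ for its error probability under $p_{\rm te}$, and $B_{01}$ for the Bayes error.

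**Assumption 1 (Matsuno, 2025)** *For every recent time $t$ and test time $t'$, the input marginals of $p_t$ and $p_{t'}$ are within Wasserstein 1-distance $\tau_X$, and $\|p_t(\cdot|\mathbf x)-p_{t'}(\cdot|\mathbf x)\|_2\le\tau_{Y|X}$ for all $\mathbf x$.*

A *soft selection rule* maps the data to weights $w_t\ge0$ without seeing $\mathcal H$. The trained model is any

$$\widehat h\in\arg\min_{h\in\mathcal H}\sum_{t=1}^Tw_t\ell_h(z_t).\tag{2}$$

### 2.2. Related Works

**Weighting under Drift.** The closest work is Matsuno (2025). Awasthi et al. (2024) give discrepancy bounds for weights chosen together with the model. Brock and Nagler (2026) prove fast rates for weights indexed by time, with a separate drift error. Chen and Feng (2026) analyze one global mixing weight and obtain minimax rates for tilted decision boundaries. These results do not exploit a model of the joint ratio.

**Learning with Estimated Ratios.** Finite-sample guarantees are known under covariate shift (Lee and Ma, 2025; Yamamoto and Wainwright, 2026) and target shift (Liu and Guo, 2026), where one conditional distribution stays fixed. Minimax rates for transfer are known under transfer exponents (Hanneke and Kpotufe, 2019) and under links between posteriors (Cai and Wei, 2021; Reeve et al., 2021). To our knowledge, the rates below for joint ratio models are new.

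**Origins of the Techniques.** Pointwise mixing of two samples comes from multiple importance sampling (Veach and Guibas, 1995). Fang et al. (2023) use target samples outside the source support, that is, where the ratio is infinite, whereas we use them where it is small. Our ratio estimator adapts $\rho$-estimation (Baraud et al., 2017; Baraud and Birgé, 2018), with the bounded test function of Suresh (2021). For convex classes it is a shifted version of the Kullback-Leibler estimator of Nguyen et al. (2010). Birgé (1986) showed that small densities slow down Hellinger estimation. We also use localization (Bartlett et al., 2005), Le Cam's Poissonization, and Assouad's hypercube method.

## 3. Proposed Method

Section 3.1 fixes the notation, Section 3.2 defines the weights, and Section 3.3 defines the ratio estimator.

### 3.1. Notation and Assumption

Let $P$ and $Q$ be the averages of the old and the recent distributions, and let $\widehat P$ and $\widehat Q$ be the corresponding empirical measures. For a measure $\lambda$, we write $\lambda f:=\int f\,d\lambda$, and $f\cdot\lambda$ denotes the measure with density $f$ with respect to $\lambda$.

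Let $q(\cdot|\mathbf x)$ be the conditional distribution of $Q$. We take versions of $q(\cdot|\mathbf x)$ and $p_{\rm te}(\cdot|\mathbf x)$ that are, at every $\mathbf x$, convex combinations of the recent and the test conditionals, respectively. Following Matsuno (2025), we assume the following.

- The ratio $r:=dQ/dP$ exists. It may be unbounded.
- The class $\mathcal G$ consists of functions $\mathcal Z\to[0,G]$, with $G\ge1$.
- Every member of $\mathcal L:=\{\ell_h:h\in\mathcal H\}$ is at most $U$. This forces $U\ge\log2$.

Define

$$J(g):=P(g-r)^2,\qquad T_{KL}(h):=Q\log\frac{q(y|\mathbf x)}{h(y|\mathbf x)},\qquad n:=\frac m{2G}.$$

We fix arbitrary comparators $g^*\in\mathcal G$ and $h^*\in\mathcal H$, for example the minimizers of $J$ and $T_{KL}$. As usual, we assume that empirical minimizers exist and that suprema reduce to countable ones. The constants $c,C>0$ are universal unless stated otherwise, and may change from line to line.

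### 3.2. Algorithm of RDM

For a parameter $\gamma\in(0,1]$, let

$$\omega_T(s):=\frac{\gamma}{s+\gamma},\qquad \omega_S(s):=\frac{s^2}{s+\gamma}.$$

Since $\omega_T(r)\cdot Q+\omega_S(r)\cdot P=Q$, these functions give unbiased weights at the true ratio.

**Algorithm 1** RDM

1. Train $\widehat g\in\mathcal G$ by Eq. (3).
2. For each recent sample, set $w_t\leftarrow\omega_T(\widehat g(z_t))/N$.
3. For each old sample, set $w_t\leftarrow\omega_S(\widehat g(z_t))/m$.

The same samples are used in all steps. By $\gamma=\infty$ we mean weight $1/N$ on recent samples and $0$ on old samples. For comparison, TSJD uses $\omega_T(s)=1/2$ and $\omega_S(s)=s/2$.

### 3.3. Training the Density Ratio Estimator $\widehat g$

Least squares treats errors at small and large ratios alike. We instead compare two candidates through their relative difference:

$$\widehat g\in\arg\min_{g\in\mathcal G}\sup_{g'\in\mathcal G}\Lambda(g,g'),\qquad \Lambda(g,g'):=\widehat Q\phi_{g,g'}-\widehat P\Big[\frac{g+g'}2\phi_{g,g'}\Big],\qquad\phi_{g,g'}:=\frac{g'-g}{g'+g+2\gamma}.\tag{3}$$

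For a convex class, one convex minimization suffices.

**Lemma 1** *If $\mathcal G$ is convex, every minimizer of $\widehat Pg-(\widehat Q+\gamma\widehat P)\log(g+\gamma)$ over $\mathcal G$ solves Eq. (3).*

## 4. Theoretical Analysis

We use the following additional notation.

- For an integer $k\ge1$, $\mathfrak R_k(\mathcal F)$ is the larger of the two values of $\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_{i\le k}\sigma_if(z'_i)$ obtained with i.i.d. $z'_i$ from $P$ and from $Q$. The $\sigma_i$ are independent uniform signs. For real $k>0$, $\mathfrak R_k:=\mathfrak R_{\lceil k\rceil}$.
- $Z(h)$ is the Lipschitz constant of $\mathbf x\mapsto\|q(\cdot|\mathbf x)-h(\cdot|\mathbf x)\|_2^2$. We set $Z(h)\tau_X:=0$ if $\tau_X=0$.
- The test distribution has *margin* $\eta\in(0,1]$ if, almost surely, every non-maximal entry of $p_{\rm te}(\cdot|\mathbf x)$ is at least $\eta$ below the maximum.
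- $\chi_\gamma(s,s'):=(s-s')^2/(s+s'+\gamma)$, with $0/0:=0$.

We measure the approximation error of the ratio by

$$\Delta:=P\chi_\gamma(r,g^*)\le\min\Big\{J(g^*)/\gamma,\ \sqrt{J(g^*)}\Big\}.$$

### 4.1. Main Result

**Theorem 2 (Generalization error bound)** *Let $\delta\in(0,1)$ and $u:=\log(8/\delta)$. For $\gamma\in(0,1]$, define*

$$\mathcal E_\gamma:=U\Big(\Delta+\mathfrak R_{\gamma N}(\mathcal G)+\mathfrak R_{\gamma n}(\mathcal G)+\frac uN+\frac un\Big)+\gamma\,\mathfrak R_{\gamma N}(\mathcal L)+\mathfrak R_n(\mathcal L),$$

*and let $\mathcal E_\infty:=\mathfrak R_N(\mathcal L)+Uu/N$. With probability at least $1-\delta$, every model trained with the weights of RDM satisfies*

$$T_{KL}(\widehat h)\le2T_{KL}(h^*)+C\mathcal E_\gamma.\tag{4}$$

*On the same event, under Assumption 1 and margin $\eta$,*

$$R_{01}(\widehat h)-B_{01}\le\frac4\eta\Big(2T_{KL}(h^*)+C\mathcal E_\gamma+Z(\widehat h)\tau_X+\tau_{Y|X}^2\Big).\tag{5}$$

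To optimize $\gamma$, we name the constants in the assumptions behind Eq. (1). For $a,b\ge1$ and $J\ge0$, suppose that

$$\mathfrak R_k(\mathcal G)\le\sqrt{a/k}\ \text{ and }\ \mathfrak R_k(\mathcal L)\le\sqrt{b/k}\ \text{ for all }k,\qquad J(g^*)\le J.\tag{6}$$

Define

$$\psi_0:=\min\Big\{1,\sqrt{\frac bN}\Big\},\qquad\psi_a:=\min\Big\{\frac{(ab)^{1/4}}{\sqrt N},\Big(\frac aN\Big)^{1/3}\Big\},\qquad\psi_J:=\min\Big\{\Big(\frac{Jb}N\Big)^{1/3},\sqrt J\Big\},$$

$$\Psi:=\min\Big\{\psi_0,\ \max\{\psi_a,\psi_J\}+\sqrt{b/n}\Big\}.$$

**Corollary 3** *Under Eq. (6), a value of $\gamma$ depending only on $(a,b,J,G,N,m)$ gives $\mathcal E_\gamma\le CU(\Psi+u/N)$.*

**Remark 4** Vector contraction (Maurer, 2016) gives $\mathfrak R_k(\mathcal L)\le\sqrt2e^U\mathfrak R_k(\mathcal H)$ for the vector-valued complexity used by Matsuno (2025). Hence the untuned choice $\gamma=1$ already improves Eq. (1) to

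$$\mathcal O\Big(T_{KL}(h^*)+J(g^*)+Z(\widehat h)\tau_X+\tau_{Y|X}^2\Big)+\mathcal O_p\Big(N^{-1/2}+(T-N)^{-1/2}\Big).$$

The coefficient of $T_{KL}(h^*)$ also falls from $4K\eta_{\min}^{-2}$ to $8\eta^{-1}$. The main text of that paper does not define $\eta_{\min}$, and we read it as the margin. The comparison of rates does not depend on this reading. Table 1 shows that tuning $\gamma$ gives polynomial gains over both earlier guarantees.

Table 1: Orders of the guarantees for $a=\mathcal O(1)$, $J=0$, and abundant old data.

| Complexity $b$ | Matsuno (2025) | Recent samples only | RDM |
|---|---|---|---|
| $1$ | $N^{-1/4}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $N^{1/2}$ | $N^{-1/4}$ | $N^{-1/4}$ | $N^{-3/8}$ |
| $N$ | $1$ | $1$ | $N^{-1/3}$ |

The rate $\Psi$ cannot be improved, even in favorable cases. Call a problem *regular* if $K=2$, $U=\log8$, $q\in\mathcal H$, the margin is $1/4$, all old samples follow $P$, and all recent and test samples follow $Q$.

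**Theorem 5 (Lower bound)** *Let $a,b\ge1$, $J\ge0$, $G\ge2$, and $N,m\ge1$.*

1. *For every learning algorithm, even one given $\mathcal G$ and $\mathcal H$, some regular problem satisfying Eq. (6) has $\mathbb E\,T_{KL}(\widehat h)\ge c\Psi$.*
2. *For every soft selection rule, even one given $\mathcal G$ and $(a,b,J,G)$, there is a regular problem satisfying Eq. (6) on which, with probability at least $1/16$, some minimizer in Eq. (2) has $R_{01}(\widehat h)-B_{01}\ge c\Psi$.*

Since $\Psi\ge N^{-1/2}$, integrating the tail in Corollary 3 gives expected risks at most $C\Psi$ on these problems. Thus $\Psi$ is the minimax excess cross-entropy over all algorithms. It is also the optimal zero-one guarantee over all soft selection rules.

The localized form of Theorem 2 gives faster rates for smooth classes. Let $\mathcal X=[0,1]^d$ and $K=2$, let $\|\cdot\|_{C^\alpha}$ be the Hölder norm, and take

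$$\mathcal G=\{g\ge0:\max_y\|g(\cdot,y)\|_{C^\alpha}\le G\},\qquad\mathcal H=\{h:\tfrac18\le h(1|\cdot)\le\tfrac78,\ \|h(1|\cdot)\|_{C^\beta}\le G\}.$$

**Theorem 6 (Hölder classes)** *Let $d/2<\beta\le\alpha$, and let $G$ exceed a constant depending on $(d,\alpha,\beta)$. Up to factors depending only on $(d,\alpha,\beta,G)$,*

$$\inf_{\widehat h}\ \sup_{r\in\mathcal G,\ q\in\mathcal H}\mathbb E\,T_{KL}(\widehat h)\ \asymp\ N^{-\frac{\alpha+\beta}{\alpha+\beta+d}}+T^{-\frac{2\beta}{2\beta+d}}.$$

*The infimum is over all algorithms, and the supremum is over all $p_1,\dots,p_T$ with $r\in\mathcal G$ and $q\in\mathcal H$. RDM attains the rate with $\gamma=N^{-(\alpha-\beta)/(\alpha+\beta+d)}$ if $n\ge N$, and with $\gamma=\infty$ otherwise.*

The first term is the usual nonparametric rate for smoothness $(\alpha+\beta)/2$. For $\alpha>\beta$, it is faster than the recent-only rate $N^{-2\beta/(2\beta+d)}$. It is slower than the rate $N^{-2\alpha/(2\alpha+d)}$ suggested by the smoothness of the ratio.

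Finally, these improvements require a change of algorithm.

**Proposition 7** *Let TSJD minimize $\widehat Pg^2-2\widehat Qg$ over $\mathcal G$, plus any fixed nonnegative multiple of its penalty $(\widehat Pg-1)^2$. For $m\ge N$, there are regular problems satisfying Eq. (6) with $a=b=1$, $J=0$, $G=2$, and $Pg=1$ for all $g\in\mathcal G$, on which TSJD has $R_{01}(\widehat h)-B_{01}=N^{-1/4}/160$ with probability tending to one as $N\to\infty$.*

**Remark 8 (Tuning)** Suppose that the recent samples are identically distributed and $N\ge2$. Hold out half of them, train one model for each $\gamma\in\{1,\frac12,\dots,2^{-\lceil\log_2N\rceil},\infty\}$, and keep the model with the least held-out loss. This grid contains the value used in Corollary 3 up to a factor of two. Apply Theorem 11 with $\gamma=\infty$ and Lemma 12(2) conditionally to the finite set of trained models. The selection doubles the bound and adds $CU(\log\log(4N)+u)/N$. Hence the rate $\Psi$ is attained without knowing $a$, $b$, or $J$.

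The next two sections give the steps that lead to Theorem 2.

### 4.2. Error Bound of the Weights Given by $\widehat g$

For a finite measure $\lambda$ and real $k>0$, let $\Pi$ be a Poisson process with intensity $k\lambda$, whose points carry independent uniform signs. Define

$$\mathcal R_k(\lambda,\mathcal F):=\frac1k\,\mathbb E\sup_{f\in\mathcal F}\sum_{z\in\Pi}\sigma_zf(z).$$

Fix $\kappa:=10^{-4}$ and $\epsilon_0:=36\kappa$. For a class $\mathcal F$ of $[-1,1]$-valued functions that contains $0$, its local complexity is

$$\rho_k(\lambda,\mathcal F):=\sup_{v>0}\big\{\mathcal R_k(\lambda,\mathcal F_v)-\kappa v\big\},\qquad\mathcal F_v:=\{f\in\mathcal F:\lambda f^2\le v\}.$$

**Lemma 9** *Fix $I\subseteq[T]$, $k>0$, $u\ge1$, $j\in\{1,2\}$, and functions $\zeta,\zeta':\mathcal Z\to[0,1]$. Let $\widehat\lambda f:=\frac1k\sum_{t\in I}\zeta(z_t)f(z_t)$ and $\lambda:=\mathbb E\widehat\lambda$. With probability at least $1-e^{-u}$, all $f\in\mathcal F$ satisfy*

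$$|(\widehat\lambda-\lambda)(\zeta'f^j)|\le\epsilon_0\,\lambda f^2+C\big(\rho_k(\lambda,\mathcal F)+u/k\big).$$

Let $w_t^*$ be the weights of Algorithm 1 with $g^*$ in place of $\widehat g$. Put $\mu:=(g^*+\gamma)\cdot P$ and $\Phi:=\{\phi_{g^*,g}:g\in\mathcal G\}$, and define

$$E_{\mathcal G}:=\Delta+\rho_N(Q,\Phi)+\rho_n(\mu,\Phi)+u/N+u/n.$$

**Theorem 10** *For $u\ge1$, with probability at least $1-4e^{-u}$, we have $\sum_t\chi_0(w_t,w_t^*)\le CE_{\mathcal G}$.*

This bound concerns the realized weights, which is why no sample splitting is needed.

### 4.3. Generalization Error Bound of $\widehat h$

Put $\mathcal L^*:=\{(\ell_h-\ell_{h^*})/U:h\in\mathcal H\}$, $\lambda_T:=\omega_T(g^*)\cdot Q$, and $\lambda_S:=\omega_S(g^*)\cdot P$.

**Theorem 11** *Let $u\ge1$. Set $E:=E_{\mathcal G}+\rho_N(\lambda_T,\mathcal L^*)+\rho_n(\lambda_S,\mathcal L^*)$ for $\gamma\le1$, and $E:=\rho_N(Q,\mathcal L^*)+u/N$ for $\gamma=\infty$. With probability at least $1-8e^{-u}$, every model trained with the weights of RDM satisfies $T_{KL}(\widehat h)\le2T_{KL}(h^*)+CUE$.*

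**Lemma 12** *The local complexities satisfy the following bounds.*

1. *For $\gamma\le1$,*
$$\rho_n(\mu,\Phi)\le6\mathfrak R_{\gamma n}(\mathcal G),\qquad\rho_N(Q,\Phi)\le12\mathfrak R_{\gamma N}(\mathcal G)+2\Delta,$$
$$\rho_N(\lambda_T,\mathcal L^*)\le\tfrac{6\gamma}U\mathfrak R_{\gamma N}(\mathcal L)+2\Delta,\qquad\rho_n(\lambda_S,\mathcal L^*)\le\tfrac6U\mathfrak R_n(\mathcal L)+2\Delta.$$
*Also, $\rho_N(Q,\mathcal L^*)\le\frac3U\mathfrak R_N(\mathcal L)$.*
2. *Let $0<p<2$ and $A,H_0\ge0$. Suppose that, for all $\varepsilon>0$, the logarithm of the $\varepsilon$-bracketing number of $\mathcal F$ in $L^2(\lambda)$ is at most $H_0+(A/\varepsilon)^p$. Then, with $C_p$ depending only on $p$,*
$$\rho_k(\lambda,\mathcal F)\le C_p\big\{(A^p/k)^{2/(2+p)}+(1+H_0)/k\big\}.$$

**Lemma 13** *Under Assumption 1 and margin $\eta$, every $h$ satisfies $R_{01}(h)-B_{01}\le\frac4\eta\big(T_{KL}(h)+Z(h)\tau_X+\tau_{Y|X}^2\big)$.*

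Lemma 13 is Theorem 3 of Matsuno (2025) with explicit constants. Theorem 11 and Lemma 12(1) give Eq. (4), and Lemma 13 then gives Eq. (5). This proves Theorem 2.

## 5. Conclusion

We proposed RDM, which mixes recent and old samples according to the estimated joint density ratio. It improves the generalization bound of TSJD and attains the minimax rates under both Rademacher and Hölder assumptions. Our lower bounds concern problems without future drift, so we do not claim that the terms in $\tau_X$ and $\tau_{Y|X}$ are optimal. The case $\beta\le d/2$ and an empirical evaluation are left for future work.

# Supplementary Material

## A. Tools

**Two elementary inequalities.** For $s,s',\gamma\ge0$, $|f|\le1$, and $\chi=\chi_\gamma(s,s')$,

$$s\le2s'+\gamma+2\chi,\tag{7}$$

$$|s-s'||f|\le\epsilon_0(s'+\gamma)f^2+2\chi/\epsilon_0.\tag{8}$$

Indeed, $|s-s'|=\sqrt{\chi(s+s'+\gamma)}\le\frac13(s+s'+\gamma)+\frac34\chi$, which gives Eq. (7). Likewise, $|s-s'||f|\le\frac{\epsilon_0}3(s+s'+\gamma)f^2+\frac{3\chi}{4\epsilon_0}$. Substituting Eq. (7) gives Eq. (8).

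**Properties of $\mathcal R_k$.** We use five standard facts.

(R1) *Contraction* (Meir and Zhang, 2003). If $|F_i(f)-F_i(f')|\le|F'_i(f)-F'_i(f')|$ for all $i,f,f'$, then $\mathbb E\sup_f\sum_i\sigma_iF_i(f)\le\mathbb E\sup_f\sum_i\sigma_iF'_i(f)$.

(R2) $\mathcal R_k(\lambda,\mathcal F)$ is nondecreasing and subadditive in $\lambda$, by superposition of Poisson processes and Jensen's inequality. It is at most $\lambda(\mathcal Z)$ when all $|f|\le1$.

(R3) For $\zeta:\mathcal Z\to[0,1]$, we have $\mathcal R_k(\lambda,\{\zeta f:f\in\mathcal F\})\le\mathcal R_k(\zeta\cdot\lambda,\mathcal F)$. To see this, keep each point $z$ with probability $\zeta(z)$, and apply Jensen's inequality to this thinning.

(R4) In the setting of Lemma 9, $\frac1k\mathbb E\sup_f\sum_{t\in I}\sigma_t\zeta(z_t)f(z_t)\le2\mathcal R_k(\lambda,\mathcal F)$.

To see this, take for each $t$ an i.i.d. sequence of signed points that starts with $(\sigma_t,z_t)$. Retain an initial segment of independent Poisson$(1)$ length, and thin it by $\zeta$. Together, the remaining points form a Poisson process with intensity $k\lambda$. Given $(\sigma_t,z_t)_{t\in I}$, its signed sum has mean $(1-e^{-1})\sum_t\sigma_t\zeta(z_t)f(z_t)$. Jensen's inequality gives the claim.

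(R5) For $s>0$, we have $\mathcal R_k(sP,\mathcal F)=s\mathcal R_{sk}(P,\mathcal F)\le3s\mathfrak R_{sk}(\mathcal F)$, and likewise for $Q$.

The equality holds by definition, so it suffices to treat $s=1$. Let $\Sigma(i)$ be the expected supremum of the signed sum over $i$ i.i.d. points. It is nondecreasing and subadditive. If $k\ge1$, use $\Sigma(i)\le(1+i/\lceil k\rceil)\Sigma(\lceil k\rceil)$. If $k<1$, use $\Sigma(i)\le i\Sigma(1)$. Then average over $i\sim$ Poisson$(k)$.

## B. Proofs of the Upper Bounds

### B.1. Proof of Lemma 1

We have $\Lambda(g,g')=(\widehat Q+\gamma\widehat P)\phi_{g,g'}-\frac12\widehat P(g'-g)$ and $\phi_{g,g'}\le\frac{g'-g}{2(g+\gamma)}$. The first-order condition at a minimizer $g$ therefore gives $\Lambda(g,g')\le0$ for all $g'\in\mathcal G$. The objective in Eq. (3) is always nonnegative because $\Lambda(g,g)=0$. ∎

### B.2. Proof of Lemma 9

Write $\rho=\rho_k(\lambda,\mathcal F)$. Fix a sign and let $Y_v:=\sup_{f\in\mathcal F_v}\pm(\widehat\lambda-\lambda)(\zeta'f^j)$. Symmetrization, (R1), and (R4) each cost at most a factor of two, so $\mathbb EY_v\le8(\rho+\kappa v)$.

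We use the following inequality of Klein and Rio (2005, Theorem 1.1). Let $Y$ be a supremum of sums of independent, centered, $[-1,1]$-valued variables, where each sum has variance at most $V$. Then $\Pr(Y\ge\mathbb EY+x)\le\exp\{-x^2/(4\mathbb EY+2V+3x)\}$.

The summands of $kY_v$ lie in $[-2,2]$, and their total variance is at most $kv$. Hence, with probability at least $1-e^{-u'}$,

$$Y_v\le2\mathbb EY_v+\sqrt{2vu'/k}+8u'/k.$$

For $i\ge1$, take $u'=2^iu$ and $v=v_i:=2^iu/(\kappa^2k)$. The right side is then at most $16\rho+18\kappa v_i$. The total failure probability over $i$ and both signs is at most $2\sum_{i\ge1}e^{-2^iu}\le e^{-u}$. Each $f$ belongs to some $\mathcal F_{v_i}$ with $v_i\le2\lambda f^2+v_1$, which proves the claim. ∎

### B.3. Proof of Theorem 10

Let $\widehat\mu:=(g^*+\gamma)\cdot\widehat P$. It has the form required by Lemma 9, with $k=n$ and $\zeta=(g^*+\gamma)/(2G)$. Apply that lemma to $\Phi$ four times:

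- to $\widehat Q$ with $\zeta'=1$, for $j=1$ and $j=2$;
- to $\widehat\mu$ with $\zeta'=g^*/(g^*+\gamma)$ and $j=1$;
- to $\widehat\mu$ with $\zeta'=1$ and $j=2$.

We work on the intersection of these events.

**Step 1: the ratio.** For $g\in\mathcal G$, write $\phi=\phi_{g^*,g}$ and $\widehat H(g):=\widehat P[(g+g^*+2\gamma)\phi^2]$. Since $\widehat\mu\phi^2\le\widehat H(g)$, Lemma 9 and Eq. (7) give

$$\mu\phi^2\le2\widehat H(g)+CE_{\mathcal G},\qquad Q\phi^2\le2\mu\phi^2+2\Delta.\tag{9}$$

By the definition of $\Lambda$,

$$\Lambda(g^*,g)+\tfrac12\widehat H(g)=(\widehat Q-Q)\phi+P[(r-g^*)\phi]+(P-\widehat P)[g^*\phi].$$

Bound the middle term on the right by Eq. (8), and the other two by Lemma 9. Their sum is at most $\epsilon_0Q\phi^2+2\epsilon_0\mu\phi^2+CE_{\mathcal G}$. By Eq. (9), this is at most $8\epsilon_0\widehat H(g)+CE_{\mathcal G}$. Therefore

$$\Lambda(g^*,g)\le-\tfrac14\widehat H(g)+CE_{\mathcal G}\qquad\text{for all }g\in\mathcal G.$$

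The antisymmetry of $\Lambda$ and Eq. (3) now yield

$$\tfrac14\widehat H(\widehat g)-CE_{\mathcal G}\le\Lambda(\widehat g,g^*)\le\sup_g\Lambda(\widehat g,g)\le\sup_g\Lambda(g^*,g)\le CE_{\mathcal G}.$$

So $\widehat H(\widehat g)\le CE_{\mathcal G}$. From now on, let $\phi=\phi_{g^*,\widehat g}$. Eq. (9) and Lemma 9 also give $\widehat Q\phi^2\le CE_{\mathcal G}$.

**Step 2: the weights.** Direct computation shows that

$$\chi_0\big(\omega_T(\widehat g),\omega_T(g^*)\big)=\big(\omega_T(\widehat g)+\omega_T(g^*)\big)\phi^2\le2\phi^2.$$

Let $s=\max\{\widehat g,g^*\}$. On $[0,s]$, we have $0\le\omega_S'\le2s/(s+\gamma)$. Also, $\omega_S(\widehat g)+\omega_S(g^*)\ge s^2/(s+\gamma)$. Thus

$$\chi_0\big(\omega_S(\widehat g),\omega_S(g^*)\big)\le\frac{4(\widehat g-g^*)^2}{s+\gamma}\le8(\widehat g+g^*+2\gamma)\phi^2.$$

Summing over the samples gives $\sum_t\chi_0(w_t,w_t^*)\le2\widehat Q\phi^2+8\widehat H(\widehat g)\le CE_{\mathcal G}$. ∎

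### B.4. Proof of Theorem 11

Let $Wf:=\sum_tw_tf(z_t)$ and $W^*f:=\sum_tw_t^*f(z_t)$. First suppose that $\gamma\le1$.

**Step 1: bias.** The mean of $W^*$ is $\lambda:=\lambda_T+\lambda_S=\widetilde r\cdot P$, where $\widetilde r=(1-s)r+sg^*$ and $s=g^*/(g^*+\gamma)$. We have

$$\widetilde r-r=s(g^*-r),\qquad\widetilde r+r\ge s(g^*+r),\qquad s\le\frac{g^*+r}{g^*+r+\gamma}.$$

Hence $\chi_0(\widetilde r,r)\le\chi_\gamma(r,g^*)$. Applying Eqs. (7) and (8) with shift zero gives, for $|f|\le1$,

$$\lambda\le2Q+2\chi_\gamma(r,g^*)\cdot P,\qquad|\lambda f-Qf|\le\epsilon_0Qf^2+C\Delta.\tag{10}$$

**Step 2: deviations.** Apply Lemma 9 to $\mathcal L^*$ with $\zeta'=1$ and $j=1,2$, separately for the two parts of $W^*$. For the recent part, take $k=N$ and $\zeta=\omega_T(g^*)$. For the old part, take $k=n$ and $\zeta=\omega_S(g^*)/(2G)$. These four events and the event of Theorem 10 hold together with probability at least $1-8e^{-u}$. On them, all $f\in\mathcal L^*$ satisfy

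$$|W^*f-\lambda f|\le\epsilon_0\lambda f^2+CE,\qquad W^*f^2\le2\lambda f^2+CE.$$

Applying Eq. (8) to each pair $(w_t,w_t^*)$ and using Theorem 10 gives $|Wf-W^*f|\le\epsilon_0W^*f^2+CE$. Combining these bounds with Eq. (10), we obtain

$$|Wf-Qf|\le7\epsilon_0Qf^2+CE\qquad\text{for all }f\in\mathcal L^*.\tag{11}$$

For $\gamma=\infty$, Eq. (11) follows directly from Lemma 9.

**Step 3: curvature.** For $x\le U$, we have $x^2\le(2+U)(e^{-x}-1+x)$. This follows from Taylor's formula if $x\le0$, and from $e^{-x}\ge(2-x)/(2+x)$ if $x\ge0$.

Take $x=\log(q/h)$. Since $Q(h/q)\le1$ and $2+U\le4U$, we get $Q\log^2(q/h)\le4UT_{KL}(h)$. Hence $f=(\ell_{\widehat h}-\ell_{h^*})/U$ satisfies

$$UQf^2\le8\big(T_{KL}(\widehat h)+T_{KL}(h^*)\big).$$

Eq. (2) gives $Wf\le0$. By Eq. (11),

$$T_{KL}(\widehat h)-T_{KL}(h^*)=UQf\le56\epsilon_0\big(T_{KL}(\widehat h)+T_{KL}(h^*)\big)+CUE.$$

The claim follows because $56\epsilon_0<1/3$. ∎

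### B.5. Proof of Lemma 12

**Part 1.** We use $\rho_k\le\mathcal R_k$ throughout. On $s\ge0$, the map $s\mapsto(s-g^*)/(s+g^*+2\gamma)$ has Lipschitz constant at most $2/(g^*+\gamma)=2\omega_T(g^*)/\gamma$. Moreover, $\omega_T(g^*)\cdot\mu=\gamma P$. Thus (R1), (R3), and (R5) give

$$\mathcal R_k(\mu,\Phi)\le\frac2\gamma\,\mathcal R_k(\gamma P,\mathcal G)\le6\,\mathfrak R_{\gamma k}(\mathcal G).$$

The measure $\nu:=\chi_\gamma(r,g^*)\cdot P$ has mass $\Delta$. Eqs. (7) and (10) show that

$$Q\le2\mu+2\nu,\qquad\lambda_T\le2\gamma P+2\nu,\qquad\lambda_S\le2Q+2\nu.$$

The remaining bounds follow from (R2), (R5), and $\mathfrak R_k(\mathcal L^*)=\mathfrak R_k(\mathcal L)/U$.

**Part 2.** We use Lemma 3.4.2 of van der Vaart and Wellner (1996). It concerns $i$ i.i.d. points and a class of functions bounded by one, with second moments below $\varrho^2$. It bounds the expected supremum of the centered sum by $C(\sqrt i\,\mathcal I+\mathcal I^2/\varrho^2)$, where $\mathcal I=\int_0^\varrho\sqrt{1+\log N_{[\,]}(\varepsilon)}\,d\varepsilon$ and $N_{[\,]}$ is the $L^2$ bracketing number.

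Let $s=\lambda(\mathcal Z)$, which we may assume positive, and let $H=1+H_0+A^pv^{-p/2}$. Apply the lemma to the functions $(\sigma,z)\mapsto\sigma f(z)$ for $f\in\mathcal F_v$, with $z\sim\lambda/s$ and $\varrho^2=2v/s$. Then $\mathcal I\le C_p\sqrt{vH/s}$. Averaging over $i\sim$ Poisson$(ks)$ gives

$$\mathcal R_k(\lambda,\mathcal F_v)\le C_p\big(\sqrt{vH/k}+H/k\big)\le\kappa v+C_p'H/k.$$

Let $v_*=(A^p/k)^{2/(2+p)}$. For $v\ge v_*$, we have $H/k\le v_*+(1+H_0)/k$. For $v<v_*$, use $\mathcal F_v\subseteq\mathcal F_{v_*}$. ∎

### B.6. Proof of Lemma 13

Fix $\mathbf x$, and write $p,q,h$ for the test, recent, and model probability vectors. Let $y^*$ maximize $p$, and let $\widehat y$ be the prediction of $h$. Since $h_{\widehat y}\ge h_{y^*}$, the conditional excess error $e=p_{y^*}-p_{\widehat y}$ is at most $\sqrt2\|p-h\|_2$. It is either zero or at least $\eta$. Assumption 1 and convexity give $\|p-q\|_2\le\tau_{Y|X}$, so

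$$e\le e^2/\eta\le\tfrac4\eta\big(\|q-h\|_2^2+\tau_{Y|X}^2\big).$$

By convexity again, the input marginals of $p_{\rm te}$ and $Q$ are within Wasserstein distance $\tau_X$. Changing the measure therefore changes the mean of $\|q-h\|_2^2$ by at most $Z(h)\tau_X$. Finally, $\|q-h\|_2^2\le\frac12\|q-h\|_1^2\le D_{KL}(q\|h)$, where the first step uses that the entries of $q-h$ sum to zero and the second is Pinsker's inequality. ∎

### B.7. Proof of Corollary 3

Let $\gamma(s):=\max\{s,Ns^2/b\}$. The functions $s^2\gamma(s)$ and $s\gamma(s)$ are increasing, and

$$\min\Big\{\gamma(s),\sqrt{b\gamma(s)/N}\Big\}=s,\quad\gamma(\psi_0)=1,\quad\psi_a^2\gamma(\psi_a)=\frac aN,\quad\psi_J\gamma(\psi_J)=J.\tag{12}$$

Put $\psi:=\max\{\psi_a,\psi_J\}\ge N^{-1/2}$, and note that $\mathfrak R_k(\mathcal L)\le CU\min\{1,\sqrt{b/k}\}$.

If $\psi>\psi_0$ or $n<N$, then $\Psi=\psi_0$, and $\gamma=\infty$ suffices.

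Otherwise, take $\gamma=\gamma(\psi)\in[N^{-1/2},1]$. By Eq. (12), each of $J/\gamma$, $\sqrt{a/(\gamma N)}$, and $\min\{\gamma,\sqrt{b\gamma/N}\}$ is at most $\psi$. Since $n\ge N$,

$$\mathcal E_\gamma\le CU\big(\psi+\min\{1,\sqrt{b/n}\}+u/N\big)\le CU(2\Psi+u/N).\qquad∎$$

## C. Proofs of Optimality

### C.1. Two Families of Problems

Fix an even integer $D$, a number $0<\theta\le1/8$, and disjoint cubes $\mathcal X_0,\dots,\mathcal X_D$. All input distributions below are supported on these cubes and are uniform within each. For $\mathbf v\in\{-1,0,1\}^D$, set $q_{\mathbf v}(1|\mathbf x)=\frac34+\theta v_j$ on $\mathcal X_j$, with $v_0:=0$.

Both families are indexed by $\mathbf v\in\{\pm1\}^D$, and the recent conditional is $q_{\mathbf v}$. The table gives the masses of $\mathcal X_j$ for $j\ge1$. The remaining mass lies on $\mathcal X_0$.

| Family | Old mass | Recent mass | Old conditional | $\pi$ | $k_0$ |
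|---|---|---|---|---|---|
| A$(\gamma)$, $\gamma\le1$ | $1/(2D)$ | $\gamma/(2D)$ | $q_{\mathbf 0}$ | $\gamma/2$ | $N\gamma/2$ |
| B$(s)$, $s\ge1$ | $1/(sD)$ | $1/D$ | $q_{\mathbf v}$ | $1$ | $N+m/s$ |

Here $\pi$ is the recent mass outside $\mathcal X_0$, and $k_0$ is the expected number of labels whose law depends on $\mathbf v$. The margin is at least $1/4$.

In family A, the ratio $r_{\mathbf v}$ equals $2-\gamma$ on $\mathcal X_0$ and $\gamma q_{\mathbf v}/q_{\mathbf 0}$ elsewhere. Thus $r_{\mathbf v}\le2$ and $|r_{\mathbf v}-r_{\mathbf 0}|\le4\gamma\theta$. In family B, the ratio is at most $s$ and does not depend on $\mathbf v$.

We need a simple complexity bound. Consider functions bounded by $A$ that are constant on each of $D'$ fixed disjoint sets and vanish elsewhere. If the sets have total probability at most $p$ under both $P$ and $Q$, the Cauchy-Schwarz inequality gives

$$\mathfrak R_k\le A\sqrt{D'p/k}.\tag{13}$$

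Subtracting a fixed function does not change $\mathfrak R_k$. Hence, in family A, $\mathfrak R_k(\{r_{\mathbf v}\}_{\mathbf v})\le6\gamma\theta\sqrt{D/k}$.

**Lemma 14** *Suppose that $k_0\theta^2\le D/300$. In either family, the following statements hold.*

1. *Every estimator has $\mathbb E\,T_{KL}(\widehat h)\ge\pi\theta^2/4$ for some $\mathbf v$.*
2. *For every soft selection rule, there are $\mathbf v$ and $\mathcal H\ni q_{\mathbf v}$ such that, with probability at least $1/16$, some minimizer in Eq. (2) has excess zero-one risk at least $\pi\theta^2/136$.*

*Both the class in part 2 and the class of all $q_{\mathbf v}$ have losses at most $\log8$ and satisfy $\mathfrak R_k(\mathcal L)\le13\theta\sqrt{D/k}$.*

**Proof** Draw $\mathbf v$ uniformly from $\{\pm1\}^D$. The laws of the data at two neighboring vertices have Kullback-Leibler divergence at most $(k_0/D)\cdot4\theta^2/(7/64)\le1/8$. Their total variation distance is therefore at most $1/4$.

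Let $\widehat{\mathbf v}\in\{\pm1\}^D$ and $\widehat S\subseteq[D]$ with $|\widehat S|=D/2$ be any functions of the data, possibly randomized. Then $\mathbb E\big[v_j\widehat v_j\mathbb I[j\in\widehat S]\big]\le1/4$ for each $j$. Let $F$ be the number of $j\in\widehat S$ with $\widehat v_j\ne v_j$. Since $F=\frac12\sum_{j\in\widehat S}(1-v_j\widehat v_j)\le D/2$, we obtain

$$\mathbb EF\ge D/8,\qquad\Pr(F\ge D/16)\ge1/8.\tag{14}$$

*Part 1.* Take any $\widehat S$, and let $\widehat v_j$ be the sign of the average of $\widehat h(1|\cdot)-\frac34$ over $\mathcal X_j$. By Pinsker's and Jensen's inequalities, each wrong sign contributes at least $2\theta^2\pi/D$ to $T_{KL}(\widehat h)$. Eq. (14) gives the claim.

*Part 2.* We build a class in which a model can fit the noise only by also making classification errors. Cut each cube into $L:=\lceil16/\theta^2\rceil\le17/\theta^2$ slices of equal volume. For $i\in[L]$ and $S\subseteq[D]$, let $h_{\mathbf v',S,i}$ equal $q_{\mathbf v'}$, except that it gives probability $1/4$ to label 1 on the $i$-th slice of each $\mathcal X_j$ with $j\in S$. Define

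$$\mathcal H_{\mathbf v,i}:=\{q_{\mathbf v}\}\cup\big\{h_{\mathbf v',S,i}:\mathbf v'\in\{-1,0,1\}^D,\ |S|=D/2\big\}.$$

Every member other than $q_{\mathbf v}$ has excess zero-one risk at least $\pi/(8L)\ge\pi\theta^2/136$. It therefore suffices to find such a member whose weighted loss is at most that of $q_{\mathbf v}$.

Let $W_j$ be the total weight in $\mathcal X_j$. Let $\widehat p_j$ be the weighted frequency of label 1 there, with $\widehat p_j=\frac34$ if $W_j=0$. Let $\widehat v_j$ be the sign of $\widehat p_j-\frac34$, let $\widehat S$ index the $D/2$ heaviest cubes, and put $\overline W=\min_{j\in\widehat S}W_j$. Ties are broken in any fixed way.

Suppose that $F\ge D/16$. Obtain $\mathbf v'$ from $\mathbf v$ by setting to zero the coordinates counted by $F$. On each such cube, the resulting decrease in weighted loss is affine in $\widehat p_j$, with slope of sign $-v_j$. Since $v_j(\widehat p_j-\frac34)\le0$, the decrease is at least its value at $\widehat p_j=\frac34$, namely

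$$W_j\,D_{KL}\big(\mathrm{Ber}(\tfrac34)\,\|\,\mathrm{Ber}(\tfrac34+\theta v_j)\big)\ge2\theta^2\overline W.$$

The total decrease is at least $\theta^2\overline WD/8$.

The cubes in $S=[D]\setminus\widehat S$ have total weight at most $\overline WD/2$. For at least half of the indices $i$, their $i$-th slices have total weight at most $\overline WD/L$. Changing the model on these slices increases the loss by at most $(\log4)\overline WD/L\le\theta^2\overline WD/8$. For such $i$, the weighted loss of $h_{\mathbf v',S,i}$ is at most that of $q_{\mathbf v}$.

The weights do not depend on $i$. Drawing $i$ uniformly and using Eq. (14), this happens with probability at least $1/16$. Hence it does so for some fixed pair $(\mathbf v,i)$.

*Complexity.* All models give each label probability at least $1/8$. Write each loss as $\ell_{q_{\mathbf 0}}+(\ell_{q_{\mathbf v'}}-\ell_{q_{\mathbf 0}})+(\ell_h-\ell_{q_{\mathbf v'}})$. Apply Eq. (13) with $D'=2D$, taking $(A,p)=(8\theta,1)$ for the second term and $(A,p)=(3,1/L)$ for the third. The sum of the two bounds is at most $13\theta\sqrt{D/k}$. ∎

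### C.2. Proof of Theorem 5

For part 1, let $\mathcal H$ be the class of all $q_{\mathbf v}$. For part 2, use the class from Lemma 14(2). The class $\mathcal G$ below never depends on the true $\mathbf v$.

**Family A.** Let $s=\min\{\psi_0,\max\{\psi_a,\psi_J\}\}$, so that $Ns\ge1$. Take

$$\gamma=\gamma(s)\le1,\qquad\theta=\tfrac1{26}\sqrt{s/\gamma},\qquad D=2\lceil Ns\rceil\le4Ns.$$

Then $\theta\le1/26$, $k_0\theta^2\le D/300$, and $169\theta^2D\le Ns^2/\gamma\le b$. At least one of the following cases applies, and we use Eq. (12) in each.

- If $s\le\psi_a$, take $\mathcal G=\{r_{\mathbf v}\}_{\mathbf v}$. Its approximation error is zero, and $36\gamma^2\theta^2D\le N\gamma s^2\le a$.
- If $s\le\psi_J$, take $\mathcal G=\{r_{\mathbf 0}\}$. Its complexity is zero, and $J(r_{\mathbf 0})\le16\gamma^2\theta^2\le\gamma s\le J$.

Thus Eq. (6) holds, and Lemma 14 gives both lower bounds at order $\pi\theta^2=s/1352$.

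**Family B.** Use B$(G)$, with $\mathcal G$ containing only the true ratio. Here $k_0=N+2n$. Take

$$s'=\min\{1,\sqrt{b/k_0}\},\qquad\theta=\sqrt{s'}/26,\qquad D=2\lceil k_0s'\rceil\le4k_0s'.$$

Again $k_0\theta^2\le D/300$ and $169\theta^2D\le b$. Lemma 14 gives both lower bounds at order $s'\ge\min\{\psi_0,\sqrt{b/n}\}/\sqrt3$.

Since $\Psi\le s+\sqrt3s'$, one of the two families proves the theorem. ∎

### C.3. Proof of Theorem 6

**Upper bound.** Take $g^*=r$ and $h^*=q$, so that $\Delta=0$. A bounded ball of $C^\alpha([0,1]^d)$ has sup-norm metric entropy $\mathcal O(\varepsilon^{-d/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

Suppose that $n\ge N$. Changing $g$ by at most $\varepsilon$ changes $\phi_{r,g}$ by at most $2\varepsilon/(r+\gamma)$. This function has $L^2(\mu)$ norm at most $2\varepsilon/\sqrt\gamma$, and $Q\le\mu$. Lemma 12(2) therefore applies to $\Phi$ under both measures, with $p=d/\alpha$ and $A=\mathcal O(\gamma^{-1/2})$.

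The loss is 8-Lipschitz in $h(1|\mathbf x)$, and we have $\lambda_T\le\gamma P$ and $\lambda_S\le Q$. So Lemma 12(2) applies to $\mathcal L^*$ with $p=d/\beta$, taking $A=\mathcal O(\gamma^{1/2})$ under $\lambda_T$ and $A=\mathcal O(1)$ under $\lambda_S$. Integrating the tail in Theorem 11 gives

$$\mathbb E\,T_{KL}(\widehat h)=\mathcal O\Big(\gamma^{-\frac d{2\alpha+d}}N^{-\frac{2\alpha}{2\alpha+d}}+\gamma^{\frac d{2\beta+d}}N^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\beta}{2\beta+d}}+N^{-1}\Big).$$

For the stated $\gamma$, each of the first two terms equals $N^{-(\alpha+\beta)/(\alpha+\beta+d)}$. Also, $n\asymp T$.

If $n<N$, then $N\asymp T$. The same argument with $\gamma=\infty$ gives $\mathcal O(T^{-2\beta/(2\beta+d)})$.

**Lower bound.** For an integer $l\ge1$, split $[0,\frac13]^d$ into $D=(2l)^d$ equal cubes. Let $\mathcal X_j$ be the concentric cube of half the side length inside the $j$-th one, and let $\mathcal X_0=[\frac23,1]^d$.

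By rescaling one smooth bump, choose $[0,1]$-valued functions $\xi_j$ that equal one on $\mathcal X_j$ and are supported inside the $j$-th cube. Then $\|\sum_{j\ge1}v_j\xi_j\|_{C^s}=\mathcal O(l^s)$ for $s\in\{\alpha,\beta\}$. Let $\xi_0\ge0$ be a fixed smooth function that equals one on $\mathcal X_0$ and zero on $[0,\frac13]^d$. Set $\theta=l^{-\beta}/26$, and extend the conditionals by

$$q_{\mathbf v}(1|\cdot)=\tfrac34+\theta\sum_{j\ge1}v_j\xi_j.$$

For large $G$, these belong to $\mathcal H$.

In family A, take $l=\lceil N^{1/(\alpha+\beta+d)}\rceil$ and $\gamma=l^{\beta-\alpha}$. The ratio extends to $r_{\mathbf v}=\gamma q_{\mathbf v}/q_{\mathbf 0}+(2-2\gamma)\xi_0$. It belongs to $\mathcal G$ for large $G$, because $\gamma\theta=l^{-\alpha}/26$. We have $k_0\theta^2\le l^d/1352$, so Lemma 14(1) gives a lower bound of order $\gamma\theta^2\asymp N^{-(\alpha+\beta)/(\alpha+\beta+d)}$.

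In family B$(1)$, we have $r=1$ and $k_0=T$. Take $l=\lceil T^{1/(2\beta+d)}\rceil$. Then $k_0\theta^2\le l^d/676$, and Lemma 14(1) gives a lower bound of order $\theta^2\asymp T^{-2\beta/(2\beta+d)}$. ∎

### C.4. Proof of Proposition 7

Let old inputs be uniform on $[-1,1]$ and recent inputs uniform on $[0,1]$. On $[0,1]$, label 1 has probability $3/4$ under both distributions. On $[-1,0)$, the old label is always 2. Thus $r=2\,\mathbb I[x\ge0]$.

Put $\theta=N^{-1/4}/8$ and $D=\lceil\sqrt N\rceil$, and split $[0,1]$ into $D$ equal intervals. Let $\xi_j$ be $+1$ on the left half of the $j$-th interval, $-1$ on its right half, and zero elsewhere. Define

$$f_{\mathbf v}=\mathbb I[x<0]-\mathbb I[x\ge0]+\sum_jv_j\xi_j,\qquad\mathcal G=\{r\}\cup\{r+\theta f_{\mathbf v}:\mathbf v\in\{\pm1\}^D\}.$$

All members take values in $[0,2]$ and satisfy $Pg=1$. Eq. (13) gives $\mathfrak R_k(\mathcal G)\le2\theta\sqrt{(2D+1)/k}\le k^{-1/2}$.

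**TSJD selects a perturbed ratio.** The variable $Y_j=N\widehat Q\xi_j$ has second moment $N/D\ge1$ and fourth moment at most $4(N/D)^2$. Hölder's inequality gives $\mathbb E|Y_j|\ge\frac12\sqrt{N/D}$. Thus $\sum_j|\widehat Q\xi_j|$ has mean at least $4\theta$. Its variance is $\mathcal O(1/N)$ by bounded differences.

Let $v_j$ be the sign of $Y_j$. The old sample is independent of this choice, so $\widehat P(rf_{\mathbf v})=-1+\mathcal O_p(N^{-1/2})$, and the penalty at $r+\theta f_{\mathbf v}$ is $\mathcal O_p(1/N)$. The objective at $r+\theta f_{\mathbf v}$ minus the objective at $r$ is therefore at most

$$\theta^2\widehat Pf_{\mathbf v}^2+2\theta\big(\widehat P(rf_{\mathbf v})-\widehat Qf_{\mathbf v}\big)+\mathcal O_p(1/N)\le4\theta^2-8\theta^2+\mathcal O_p(N^{-3/4}).$$

With probability tending to one, this is negative. In that case $\widehat g\ne r$, so $\widehat g=\theta$ on $[-1,0)$.

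**The perturbation changes the classifier.** Let $\mathcal H=\{h_0,h_1\}$. Here $h_0(1|x)=3/4$ everywhere, while $h_1(1|x)$ is $1/4$ for $x\le\theta/10$ and $3/4$ otherwise. Then $\mathfrak R_k(\mathcal L)\le(\log3)/(2\sqrt k)\le k^{-1/2}$.

Let $I=[0,\theta/10]$. When $\widehat g\ne r$, the TSJD loss of $h_1$ minus that of $h_0$ is at most

$$\frac{\log3}2\Big(\widehat Q(x\in I)+2\widehat P(x\in I)-\theta\widehat P(x<0)\Big)=\frac{\theta\log3}2\Big(-\frac3{10}+o_p(1)\Big).$$

So TSJD returns $h_1$ with probability tending to one. The excess zero-one risk of $h_1$ is $\theta/20=N^{-1/4}/160$. ∎
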